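\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks
\title{\bf Sharp Sample Sizes for Testing Network\\ Distributions Using Subgraph Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the average subgraph counts of a sample of $N$ independent networks, and ask how large $N$ must be for these counts to be jointly normal. We prove a Berry--Esseen bound over convex sets that holds for every $N\ge1$, lets each network have its own size, sparsity and kernel, and needs no non-degenerate limiting covariance. For the standard families of subgraphs we prove a matching lower bound at every size and sparsity. In particular, for dense networks on $n$ nodes, the counts of all connected graphs on at most $k$ nodes are normal uniformly over kernels if and only if $N/n^{k-2}\to\infty$. For edges, triangles and squares the condition is $N/n\to\infty$. The upper bound persists for the $\chi^2$ test with estimated covariance, even when no two networks share a kernel.
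\end{abstract}

\section{Introduction}

We determine how many networks are needed to calibrate a test based on several subgraph counts. The answer depends on the size and density of the networks, and in the worst case larger networks require larger samples.

The question arises in the comparison of groups of brain networks. Each subject provides a graph $G_i$, and the graphs of a sample $\G=(G_1,\dots,G_N)$ are independent but may differ in size and distribution. \citet{maugis} proved that, under the kernel model, the vector of average subgraph densities of $\G$ is asymptotically normal at scale $N^{-1/2}$, and they built tests on its Mahalanobis distance. Their theorem gives no rate. Moreover, when the networks grow or become sparse, the limit at that scale is typically zero. Rescaling each count separately does not repair this: counts can be almost perfectly correlated, and the Mahalanobis distance magnifies the combinations of counts that fluctuate least.

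Related work falls in two groups. The first concerns one large network. For a fixed dense kernel, \citet{bcj} and \citet{cdb} find the marginal and joint limits of subgraph counts, including degenerate cases, and \citet{kaur} give multivariate bounds for counts centered at the latent edge probabilities. For sparse kernels, \citet{cccb} prove normality of one count throughout the range where the subgraph appears, and \citet{qi} treat several counts assuming a positive definite limiting covariance. Closest to our aim, \citet{leminh} obtains uniform inference under degeneracy for a scalar statistic of one row-column exchangeable array, assuming that its orthogonal projections have bounded kurtosis. The second group concerns comparisons of networks and of samples. \citet{bravo} replace subgraph densities by graph cumulants. \citet{shao} give Edgeworth expansions for one non-degenerate count, with variants for pooled networks and for degeneracy. \citet{dan} studies the number of networks needed to detect a difference.

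We prove three results for the fully standardized vector of counts of a sample. First, we bound its distance to normality for arbitrary sizes, sparsities, kernels and weights. This contains the limit theorems of \citet{maugis}. Second, for the standard families of subgraphs we find the worst-case distance up to constant factors, simultaneously in the number, size and density of the networks. To our knowledge neither the sufficiency nor the necessity of the resulting sample sizes was known. Third, we show that the same upper bound holds for the $\chi^2$ test when the covariance is estimated.

These results have limits. Our constants are not explicit. The lower bounds concern specific families of subgraphs, standardized by their true covariance. They also use kernels that change with the design, which we show to be unavoidable.

We first introduce the model and the quantity that governs our bounds. We then treat samples with a common kernel, general samples, and tests with estimated covariance, and close with a discussion. All proofs are in the Appendix.

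\section{Subgraph Counts under Sparse Kernels}

Graphs are simple. We write $|F|$ and $e(F)$ for the numbers of nodes and edges of $F$, and $X_F(G)$ for the number of subgraphs of $G$, not necessarily induced, that are isomorphic to $F$. We fix a finite family $\F$ of pairwise non-isomorphic nonempty graphs without isolated nodes, and set $k=\max_{F\in\F}|F|$.

\begin{Definition}[Kernel model and densities]
A kernel is a symmetric measurable $f:[0,1]^2\to[0,1]$. To draw $G\sim G_n(f)$, take independent uniform variables $x_v$ and $u_{vw}$ on $[0,1]$, one for each of $n$ nodes and one for each pair, and join $v$ to $w$ when $u_{vw}<f(x_v,x_w)$. We set
\[
\hat\mu_F(G)=\frac{X_F(G)}{X_F(K_n)},\qquad
\mu_F(f)=\E\hat\mu_F(G)=\E\prod_{vw\in F}f(x_v,x_w).
\]
\end{Definition}

\begin{Definition}[Kernels of density $\rho$]
Fix $\delta\in(0,1/2]$. For $0<\rho\le1-\delta$, let $\K(\rho)$ be the set of kernels such that $f\le\rho$ and $\mu_F(f)\ge\delta\rho^{e(F)}$ for all $F\in\F$.
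\end{Definition}

This class imposes no smoothness, rank or regularity condition, and its kernels may vanish on part of the square. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\F$, $\delta$ and the dimension of the statistic. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or an array.

For a random vector $T$, let $Z_T$ be Gaussian with the same mean and covariance, and let
\[
\Delta(T)=\sup\big\{|\P(T\in A)-\P(Z_T\in A)|:A\text{ convex and Borel}\big\}.
\]
Affine maps do not increase $\Delta$, and invertible ones preserve it. Thus $\Delta(T)$ controls every linear combination of the entries of $T$, however small its variance, as well as the coverage of confidence ellipsoids.

Our bounds compare the effect of one node on a count with the smallest standard deviation of a combination of counts.

\begin{Definition}[The index $\Lambda$]
Given $n$ and $\rho$, set $\psi_H=n^{|H|}\rho^{e(H)}$ and
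\[
\Phi_F=\min_{H\subset F,\ |H|\ge1}\psi_H,\qquad
M_{FF'}=\sum_H\frac{X_H(F)X_H(F')}{\psi_H},\qquad
\Lambda=\max_{F\in\F}\frac{(M^{-1})_{FF}}{\Phi_F^2}.
\]
The matrix $M$ is indexed by $\F$, and its sum runs over isomorphism classes of nonempty graphs without isolated nodes. The minimum includes the single node, so that $\Phi_F\le n$.
\end{Definition}

The matrix $M$ appears because the constant kernel has, up to a constant factor, the least variance in every direction.

\begin{Lemma}[Smallest variance]\label{lem:var}
Let $n\ge k$, $f\in\K(\rho)$ and $G\sim G_n(f)$. For all $a\in\R^\F$,
\[
\var\Big(\sum_{F\in\F}a_F\frac{\hat\mu_F(G)}{\mu_F(f)}\Big)\ge c\,a^\top Ma.
\]
If $f\equiv\rho$, this variance is also at most $Ca^\top Ma$. Furthermore, $M$ is positive definite and $\Lambda\le C\max_{F\in\F}\psi_F/\Phi_F^2$.
\end{Lemma}

\section{The simple case: A common kernel}

In this section $G_1,\dots,G_N$ are independent draws from $G_n(f)$, and
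\[
\hat\mu_\F(\G)=N^{-1}\sum_{i\le N}\big(\hat\mu_F(G_i)\big)_{F\in\F}.
\]
Two families receive special attention. We call $\F$ a \emph{connected family} if its members are connected and include $K_k$ and the stars $K_{1,1},\dots,K_{1,k-1}$. The main example is the set of all connected graphs on $2$ to $k$ nodes. The \emph{cycle family} is $\{K_2,C_3,C_4\}$, the edge, triangle and square used by \citet{maugis}. We set
\begin{equation}\label{eq:lambda}
\lambda=\begin{cases}
n^{k-2}\rho^{k-1}+n^{-k}\rho^{-k(k-1)/2}&\text{for a connected family},\\[2pt]
\rho+\min(n\rho^2,n^2\rho^4)+(n\rho)^{-3}+(n\rho)^{-4}&\text{for the cycle family}.
\end{cases}
\end{equation}

\begin{Theorem}[Worst-case distance to normality]\label{thm:sharp}
Let $N\ge1$, $n\ge k$ and $0<\rho\le1-\delta$.
\begin{enumerate}
\item[(a)] For every family $\F$ and every $f\in\K(\rho)$, the covariance of $\hat\mu_\F(\G)$ is invertible and $\Delta(\hat\mu_\F(\G))\le C\sqrt{\Lambda/N}$.
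\item[(b)] For a connected family and for the cycle family, $\Lambda\le C\lambda$ and
\[
c\min\Big(1,\sqrt{\lambda/N}\Big)\le\sup_{f\in\K(\rho)}\Delta\big(\hat\mu_\F(\G)\big)\le C\min\Big(1,\sqrt{\lambda/N}\Big).
\]
\item[(c)] For these families, along any sequence of $(N,n,\rho)$ with $N/\lambda\to0$, there are kernels in $\K(\rho)$ for which the squared Mahalanobis distance from $\hat\mu_\F(\G)$ to its mean does not converge in law to $\chi^2_{|\F|}$.
\end{enumerate}
\end{Theorem}

For these families, uniform normality therefore holds if and only if $N/\lambda\to\infty$. When $\rho$ is fixed, this reads $N\gg n^{k-2}$ for a connected family and $N\gg n$ for the cycle family. Moderate sparsity helps. For the cycle family, or a connected family with $k=3$, a single network suffices exactly when $n^{-1}\ll\rho\ll n^{-1/2}$. For a connected family with $k\ge4$ we always have $\lambda\ge1$, so a bounded number of networks never suffices.

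The growth with $n$ is a joint phenomenon. If $\F=\{F\}$, then $\Lambda\le\rho+1/\Phi_F$, which is bounded for dense networks. With $N=1$, this special case recovers the central limit theorem of \citet{cccb}.

The mechanism is as follows. Under a constant dense kernel, some combination of star densities has a sample average with variance of order $1/(Nn^k)$. One isolated node in the whole sample shifts that average by order $1/(Nn)$. If $N$ is at most of order $n^{k-2}$, a few atypical nodes are thus as important as all the other randomness. Such nodes must be increasingly rare, and for a fixed kernel the effect disappears.

\begin{Proposition}[Fixed kernel]\label{prop:fixed}
For every kernel $f$ there is a constant $C(f,\F)$ such that $\Delta(\hat\mu_\F(\G))\le C(f,\F)/\sqrt N$ for all $N\ge1$ and $n\ge k$. The covariance may be singular.
\end{Proposition}

\section{The general case: Unequal kernels, sizes and densities}

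We now let $G_i\sim G_{n_i}(f_i)$ be independent, with $n_i\ge k$ and $f_i\le\rho_i$ for some $\rho_i\in(0,1]$. We write $\Phi_{iF}$ and $\Lambda_i$ for $\Phi_F$ and $\Lambda$ evaluated at $(n_i,\rho_i)$. To cover weighted means and contrasts between groups at once, we consider
\begin{equation}\label{eq:T}
T=\sum_{i\le N}\sum_{F\in\F}a_{iF}\,\hat\mu_F(G_i),\qquad a_{iF}\in\R^d\text{ non-random}.
\end{equation}

\begin{Theorem}[Normal approximation for any design]\label{thm:general}
If $\Sigma=\cov(T)$ is invertible, then
\[
\Delta(T)\le C\eta,\qquad\text{where}\quad
\eta=\max_{i,F}\frac{\rho_i^{e(F)}}{\Phi_{iF}}\,\big\|\Sigma^{-1/2}a_{iF}\big\|,
\]
and $C$ depends only on $\F$ and $d$.
\end{Theorem}

Lemma~\ref{lem:var} removes the dependence on $\Sigma$, and so on the kernels.

\begin{Corollary}[Effective sample size]\label{cor:weights}
Suppose $f_i\in\K(\rho_i)$ for all $i$. Let $T=(\sum_iw_{iF}\hat\mu_F(G_i))_{F\in\F}$ with nonzero real weights, and set $b_{iF}=|w_{iF}|\rho_i^{e(F)}/\Phi_{iF}$. Then $\Sigma$ is invertible and
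\[
\eta^2\le C\max_{F\in\F}\frac{\max_ib_{iF}^2}{\sum_ib_{iF}^2/\Lambda_i}.
\]
In particular, if $b_{iF}$ does not depend on $i$, then $\Delta(T)\le C\big(\sum_i\Lambda_i^{-1}\big)^{-1/2}$.
\end{Corollary}

With these weights, network $i$ contributes $1/\Lambda_i$ to an effective sample size. When $n_i$ and $\rho_i$ are constant, the weights are equal and the rate is that of Theorem~\ref{thm:sharp}. Letting the kernels differ thus leaves the worst-case rate unchanged.

\begin{Remark}[The earlier limit theorems]
Take arbitrary kernels, $\rho_i=1$ and $T=u^\top\hat\mu_\F(\G)$ for a fixed $u$. If $N\var(T)$ has a positive limit, then $\eta=O(N^{-1/2})$. If the limit is zero, then $\sqrt N(T-\E T)\to0$ in probability. This gives Theorems~1 and~2 of \citet{maugis} whenever $N\cov(\hat\mu_\F(\G))$ converges. That convergence has to be assumed, since it can fail when $n_i$ alternates between two values over longer and longer runs. Our bounds do not need it.
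\end{Remark}

\section{Can two heterogeneous samples be compared at the nominal level?}

When the kernels differ, the empirical covariance of the networks' densities includes the variation between their means, and overestimates the covariance we need. We instead estimate the covariance inside each network. If all $n_i\ge2k$, set
\[
\hat\Sigma=\sum_{i\le N}\sum_{F,F'\in\F}a_{iF}a_{iF'}^\top\big(\hat\mu_F(G_i)\hat\mu_{F'}(G_i)-\hat\mu_{F\sqcup F'}(G_i)\big),
\]
where $\sqcup$ denotes disjoint union. Since $\mu_{F\sqcup F'}=\mu_F\mu_{F'}$, this estimator is unbiased. The construction is classical: see \citet{wang} for $U$-statistics, \citet{gunderson} for graph moments, and \citet{leminh} for arrays. We show that it does not worsen the order of our error bound.

\begin{Theorem}[Test with estimated covariance]\label{thm:student}
In the setting of Theorem~\ref{thm:general}, suppose that all $n_i\ge2k$. Let $\hat Q=(T-\E T)^\top\hat\Sigma^{-1}(T-\E T)$ if $\hat\Sigma$ is positive definite, and $\hat Q=0$ otherwise. Then
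\[
\E\big\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-\Id\big\|^2\le C\eta^2
\quad\text{and}\quad
\sup_{x}\big|\P(\hat Q\le x)-\P(\chi^2_d\le x)\big|\le C\eta.
\]
\end{Theorem}

For instance, take two independent samples of $N_1$ and $N_2$ networks on $n\ge2k$ nodes, each network having its own kernel in $\K(\rho)$. Let $T$ be the difference between their average densities, and consider the null hypothesis $\E T=0$. By Corollary~\ref{cor:weights}, the $\chi^2$ test of nominal level $\alpha$ based on $T^\top\hat\Sigma^{-1}T$ has rejection probability
\[
\alpha+O\Big(\sqrt{\Lambda/\min(N_1,N_2)}\Big)
\]
uniformly over the null. Carrying out the test requires no knowledge of $\rho$ or of the kernels. The two-sample result of \citet{maugis} assumes that all the networks share one kernel under the null.

\section{Discussion}

We have replaced the central limit theorem for subgraph counts in network samples by a finite sample bound, shown that the bound cannot be improved for the usual families, and extended it to estimated covariances. Two obstacles determine the worst case for these families. Very sparse samples contain too few copies of some subgraph. In denser samples, some combinations of counts vary so little that a few atypical nodes dominate them.

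We do not claim that $\Lambda$ is sharp for every family. Finding the exact worst-case rate for an arbitrary $\F$ remains open, as does allowing $\F$ to grow with the sample.

\appendix
\section{Sums with small influence}

Let $V$ be a finite set of nodes carrying independent variables $x_v$ and $u_{vw}$. In our applications $V$ is the disjoint union of the node sets $V_i$ of the networks. For $U\subset V$, let $\B_U$ be generated by the variables whose indices all lie in $U$. Conditioning on $\B_U$ and then on $\B_{U'}$ amounts to conditioning on $\B_{U\cap U'}$.

We use the Hoeffding decomposition by node sets \citep[cf.][]{janson}:
\[
S-\E S=\sum_{I\ne\emptyset}S_I,\qquad S_I=\sum_{J\subset I}(-1)^{|I\setminus J|}\E[S\mid\B_J].
\]
Here $S_I$ is $\B_I$-measurable and $\E[S_I\mid\B_U]=0$ unless $I\subset U$, so the $S_I$ are orthogonal. If $S$ is $\B_U$-measurable, then $S_I=0$ unless $I\subset U$. Below, sets indexing components are nonempty.

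A tuple $(I_1,\dots,I_m)$ is \emph{connected} if its intersection graph is connected. It is \emph{covered} if each node of its union lies in at least two of the sets. A product of components indexed by a tuple that is not covered has mean zero: condition on $\B_{V\setminus\{v\}}$, where $v$ lies in only one set.

\begin{Definition}[Influence]\label{def:infl}
A variable $S$ has influence $O(b)$ if it is a constant plus a finite sum of bounded variables $\xi_\alpha$, where $\xi_\alpha$ is $\B_{I_\alpha}$-measurable, $1\le|I_\alpha|\le C$, and for all $U\subset V$,
\begin{equation}\label{eq:infl}
\sum_{\alpha:\,I_\alpha\cap U\ne\emptyset}\E\big[\,|\xi_\alpha|\,\big|\,\B_U\big]\le C_{|U|}\,b\quad\text{almost surely}.
\end{equation}
A vector has influence $O(b)$ if each of its entries does.
\end{Definition}

Conditions of this type go back to \citet{mikhailov}; see also \citet{bkr}. In this section, constants may depend on the constants in Definition~\ref{def:infl}, on the dimension, and on the number $m$ of factors.

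\begin{Lemma}[Products of components]\label{lem:prod}
Let $S^1,\dots,S^m$ have influence $O(b)$ and standard deviations $\sigma_1,\dots,\sigma_m$. For $\mathbf I=(I_1,\dots,I_m)$ write $P_{\mathbf I}=\prod_jS^j_{I_j}$.
\begin{enumerate}
\item[(a)] The sum of $\E[\,|P_{\mathbf I}|\mid\B_U]$ over connected tuples whose union meets $U$ is at most $C_{|U|}b^m$.
\item[(b)] If $m\ge2$, the sum of $\E|P_{\mathbf I}|$ over connected covered tuples is at most $Cb^{m-2}\max_{j\ne l}\sigma_j\sigma_l$.
\item[(c)] Let $m\ge2$ and $\sigma_j\le C$ for all $j$. Let $\Gamma=\sum c_{\mathbf I}P_{\mathbf I}$, the sum being over connected tuples, with non-random $|c_{\mathbf I}|\le C$. Then $\Gamma$ has influence $O(b^m)$, $|\E\Gamma|\le Cb^{m-2}$ and $\var(\Gamma)\le Cb^{2m-2}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Take first $m=1$. We have $S_I=\sum_{\alpha:I_\alpha\supset I}(\xi_\alpha)_I$, so only sets of bounded size occur. Also
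\[
\E\big[\,|(\xi_\alpha)_I|\,\big|\,\B_U\big]\le\sum_{J\subset I}\E\big[\,|\xi_\alpha|\,\big|\,\B_{J\cap U}\big].
\]
The sum over $I$ meeting $U$ is therefore at most $C\sum_{U'\subset U}\sum_{\alpha:I_\alpha\cap U\neq\emptyset}\E[\,|\xi_\alpha|\mid\B_{U'}]$, which is $O(b)$ by \eqref{eq:infl} and the tower property. For general $m$, order the tuple so that each set meets $U$ or an earlier set. There are at most $m!$ orders. For each, sum out the last set conditionally on the union of $U$ and the earlier sets, using the case $m=1$, and repeat.

(b) Fix the intersection graph. Two leaves of a spanning tree, say $1$ and $2$, can each be deleted without disconnecting it. By Cauchy--Schwarz, the sum is at most $(A_1A_2)^{1/2}$, where
\[
A_l=\sum_{\mathbf I}\E\Big[(S^l_{I_l})^2\prod_{j\ge3}|S^j_{I_j}|\Big]
\]
runs over the same tuples. The summand of $A_1$ does not involve $I_2$. As the tuple is covered, there are boundedly many choices of $I_2$ given the other sets. These other sets form a connected tuple. Summing them out as in (a), with $I_1$ in place of $U$, gives $A_1\le Cb^{m-2}\sum_I\E(S^1_I)^2=Cb^{m-2}\sigma_1^2$. Likewise $A_2\le Cb^{m-2}\sigma_2^2$.

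(c) The first two claims follow from (a) and (b). For the third, $\cov(P_{\mathbf I},P_{\mathbf I'})=0$ unless the unions of $\mathbf I$ and $\mathbf I'$ meet. Over such pairs, $\sum|\E P_{\mathbf I}P_{\mathbf I'}|\le Cb^{2m-2}$ by (b) with $2m$ factors. By (a) and then (b), $\sum|\E P_{\mathbf I}||\E P_{\mathbf I'}|\le Cb^m\sum_{\mathbf I}|\E P_{\mathbf I}|\le Cb^{2m-2}$.
\end{proof}

\begin{Proposition}[Upper and lower bounds]\label{prop:stein}
Let $W\in\R^d$ have mean zero, covariance $\Id$ and influence $O(\eta)$. Then $\Delta(W)\le C\eta$. If $d=1$ and $\eta\le1$, then also $|\E W^3|\le C(\Delta(W)+\eta^2)$.
\end{Proposition}

\begin{proof}
We use Stein's method, with the smoothing scheme of \citet{gotze} and \citet{schulte}. Write $\Delta=\Delta(W)$ and let $Z$ be standard normal in $\R^d$.

\medskip\noindent{\bf Integration by parts: }
Set $D_v=\sum_{I\ni v}W_I$ and $Y_v=\sum_{I\ni v}W_I/|I|$. Then $\sum_vY_v=W$, the vector $W-D_v$ is $\B_{V\setminus\{v\}}$-measurable, and $\E[Y_v\mid\B_{V\setminus\{v\}}]=0$. This gives the usual discrete integration by parts formula: for continuous $\phi:\R^d\to\R^d$,
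\begin{equation}\label{eq:ibp}
\E[W\cdot\phi(W)]=\sum_v\E\big[Y_v\cdot(\phi(W)-\phi(W-D_v))\big].
\end{equation}
Lemma~\ref{lem:prod}(c) applies to the sum over $v$ of any product of $m\ge2$ entries of $Y_v$ and $D_v$. Indeed, on expanding, the coefficient of a tuple is at most $|\bigcap_jI_j|$. Hence $\Gamma_2=\sum_vY_v\otimes D_v$ and $\Gamma_3=\sum_vY_v\otimes D_v\otimes D_v$ satisfy
\begin{equation}\label{eq:gamma}
\E\Gamma_2=\Id,\quad\E\|\Gamma_2-\Id\|^2\le C\eta^2,\quad\|\E\Gamma_3\|\le C\eta,\quad\E\|\Gamma_3-\E\Gamma_3\|^2\le C\eta^4.
\end{equation}
For $\eta\le\tau\le1/2$, the same lemma shows that
\[
\Theta=\sum_v\big\{\|Y_v\|^4+\|D_v\|^4+\tau^{-2}(\|Y_v\|^6+\|D_v\|^6)\big\}
\]
has $\E\Theta\le C\eta^2$ and $\E|\Theta-\E\Theta|\le C\eta^3$.

\medskip\noindent{\bf Smoothing: }
Let $h$ be the indicator of a convex Borel set $A\ne\emptyset,\R^d$. Set $t=\tau^2$ and
\[
h_s(w)=\E h(\sqrt sZ+\sqrt{1-s}\,w),\qquad g(w)=\int_t^1\frac{h_s(w)-\E h(Z)}{2(1-s)}\,ds.
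\]
Then $w\cdot\nabla g-\operatorname{tr}\nabla^2g=h_t-\E h(Z)$. We use three facts from \citet[Lemmas~2.1 and~2.2, Proposition~2.3]{schulte}, valid for any random vector $W$:
\begin{gather}
\P(\operatorname{dist}(Z,\partial A)\le r)\le Cr,\qquad
\Delta\le\tfrac43\sup_A|\E h_t(W)-\E h(Z)|+C\tau,\label{eq:smooth}\\
\E\|\nabla^2g(W)\|^2\le C(1+\Delta\log^2\tau).\label{eq:g2}
\end{gather}
With $\mathrm{He}_m$ the Hermite tensor of order $m$, differentiation gives
\[
\nabla^mg(w)=\frac12\int_t^1\frac{(1-s)^{m/2-1}}{s^{m/2}}\,\E\big[h(\sqrt sZ+\sqrt{1-s}\,w)\,\mathrm{He}_m(Z)\big]\,ds.
\]
For $m=3$, each entry is a signed mixture of indicators of convex sets in $w$, of total mass at most $C/\tau$. Averaging the inner expectation over a standard normal $w$ gives $s^{3/2}\E[h(Z)\mathrm{He}_3(Z)]$, so $\|\E\nabla^3g(Z)\|\le C$. Therefore
\begin{equation}\label{eq:g3}
\sup_w\|\nabla^3g(w)\|\le C/\tau,\qquad\|\E\nabla^3g(W)\|\le C(1+\Delta/\tau).
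\end{equation}

For $m=4$, let $r_s(w)=\operatorname{dist}(\sqrt{1-s}\,w,\partial A)$. The function $h$ is constant on the open ball of radius $r_s(w)$ about $\sqrt{1-s}\,w$, and $\E\,\mathrm{He}_4(Z)=0$. So the inner expectation has norm at most $C(1+r_s(w)/\sqrt s)^{-2}$. As $r_s$ is $1$-Lipschitz and $\sqrt s\ge\tau$,
\begin{equation}\label{eq:g4}
\|\nabla^4g(w-y)\|\le C\Big(1+\frac{\|y\|}\tau\Big)^2q(w),\qquad
q(w)=\int_t^1\frac{1-s}{s^2}\Big(1+\frac{r_s(w)}{\sqrt s}\Big)^{-2}ds\le\tau^{-2}.
\end{equation}
The set $\{r_s\le r\}$ is a difference of two nested convex sets. Thus \eqref{eq:smooth} gives $\P(r_s(W)\le r)\le Cr/\sqrt{1-s}+2\Delta$. Integrating this bound, $\E(1+r_s(W)/\sqrt s)^{-2}\le C\sqrt{s/(1-s)}+2\Delta$, and hence $\E q(W)\le C(\tau+\Delta)/\tau^2$.

\medskip\noindent{\bf The upper bound: }
Apply \eqref{eq:ibp} to $\phi=\nabla g$ and expand about $W$. By \eqref{eq:g4},
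\[
|\E h_t(W)-\E h(Z)|\le|\E\langle\Gamma_2-\Id,\nabla^2g(W)\rangle|+\tfrac12|\E\langle\Gamma_3,\nabla^3g(W)\rangle|+C\,\E[\Theta q(W)].
\]
The first term is at most $C\eta(1+\sqrt\Delta\,|\log\tau|)$ by \eqref{eq:gamma} and \eqref{eq:g2}. In the other two, split $\Gamma_3$ and $\Theta$ into their means and deviations. By \eqref{eq:g3}, the second term is at most $C\eta(1+\Delta/\tau)+C\eta^2/\tau$. The third is at most $C\eta^2(\tau+\Delta)/\tau^2+C\eta^3/\tau^2$. Since $\eta\le\tau$, \eqref{eq:smooth} yields
\[
\Delta\le C\tau+C\eta|\log\tau|\sqrt\Delta+C\Delta\eta/\tau.
\]
Take $\tau=K\eta$, with a constant $K\ge1$ so large that the last term is at most $\Delta/4$. (If $K\eta>1/2$ there is nothing to prove.) The middle term is at most $\Delta/4+C\eta^2\log^2\tau\le\Delta/4+C\eta$. Hence $\Delta\le C\eta$.

\medskip\noindent{\bf The lower bound: }
We expand one step further, as \citet{bierme} do on Wiener space. Let $d=1$, and now let $g(w)=e^{-w^2/2}$. By \eqref{eq:ibp}, \eqref{eq:gamma} and $\sum_v\E(Y_v^4+D_v^4)\le C\eta^2$,
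\[
\E[Wg(W)-g'(W)]=\eta\,\E[Rg'(W)]-\tfrac12\E\Gamma_3\,\E g''(W)+O(\eta^2),\qquad R=\frac{\Gamma_2-1}{\eta}.
\]
By Lemma~\ref{lem:prod}(c), $R$ has bounded variance and influence $O(\eta)$. Put $Y_v'=\sum_{I\ni v}R_I/|I|$ and $\Gamma'=\sum_vY_v'D_v$. The argument for \eqref{eq:ibp} gives
\[
\E[Rg'(W)]=\E[\Gamma'g''(W)]+O\Big(\sum_v\E|Y_v'|D_v^2\Big).
\]
The error is $O(\eta)$ by Cauchy--Schwarz, because $\sum_v\E Y_v'^2\le\var(R)$. Also $\E\Gamma'=\E[RW]$ and $\var(\Gamma')\le C\eta^2$. Thus
\[
\E[Wg(W)-g'(W)]=\gamma\,\E g''(W)+O(\eta^2),\qquad\gamma=\E[\Gamma_2W]-\tfrac12\E\Gamma_3=O(\eta).
\]
Taking $\phi(w)=w^2$ in \eqref{eq:ibp} shows that $\E W^3=2\gamma$. The functions $wg-g'$ and $g''$ have bounded variation, so their expectations at $W$ and $Z$ differ by $O(\Delta)$. At $Z$ these expectations are $0$ and $-2^{-3/2}$. The claim follows.
\end{proof}

\section{Upper bounds for subgraph counts}

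We write $(n)_r=n(n-1)\cdots(n-r+1)$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $G\sim G_n(f)$ with $f\le\rho$. We have $\hat\mu_F(G)=\sum_\varphi1_{\{\varphi(F)\subset G\}}/(n)_{|F|}$, where $\varphi$ runs over injections of the nodes of $F$ into those of $G$. Fix $U$ and an induced subgraph $H$ of $F$ with $|H|\ge1$. At most $|U|^{|H|}n^{|F|-|H|}$ injections send exactly the nodes of $H$ into $U$. For each of them, $\P(\varphi(F)\subset G\mid\B_U)\le\rho^{e(F)-e(H)}$. Their contribution to \eqref{eq:infl} is thus at most $C_{|U|}\rho^{e(F)}/\psi_H$. Summing over $H$,
\begin{equation}\label{eq:count}
\hat\mu_F(G)\text{ has influence }O(\rho^{e(F)}/\Phi_F).
\end{equation}
A set $U$ meets at most $|U|$ networks. Hence $W=\Sigma^{-1/2}(T-\E T)$ has influence $O(\eta)$, and Proposition~\ref{prop:stein} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $S=\sum_Fa_F\hat\mu_F(G)/\mu_F(f)$. For $e=vw$, write $A_e$ for the edge indicator and $f_e=f(x_v,x_w)$. For a set $H$ of edges of $K_n$, viewed as a graph without isolated nodes, write $f_H=\prod_{e\in H}f_e$. Substituting $A_e=f_e+(A_e-f_e)$ gives
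\[
S=\sum_Hc_H(x)\prod_{e\in H}(A_e-f_e),\qquad
c_H(x)=\sum_F\frac{a_F}{\mu_F(f)X_F(K_n)}\sum_{F'\supset H}f_{F'\setminus H},
\]
where $F'$ runs over copies of $F$ in $K_n$. By double counting, a fraction $X_H(F)/X_H(K_n)$ of these copies contain $H$. So $\E[c_Hf_H]=\sum_Fa_FX_H(F)/X_H(K_n)$. Conditional orthogonality and Cauchy--Schwarz give
\[
\var(S)\ge\sum_{H\ne\emptyset}\E\Big[c_H^2\prod_{e\in H}f_e(1-f_e)\Big]
\ge\sum_{H\ne\emptyset}\delta^{e(H)}\frac{(\E[c_Hf_H])^2}{\rho^{e(H)}}.
\]
Group the sets $H$ by isomorphism class. The right side is then at least $c$ times
\begin{equation}\label{eq:M}
a^\top Ma=\sum_H\frac1{\psi_H}\Big(\sum_Fa_FX_H(F)\Big)^2.
\end{equation}
If $f\equiv\rho$, the $c_H$ are constant and the same computation gives $\var(S)\le Ca^\top Ma$.

Suppose $a^\top Ma\le1$. The term $H=F$ of \eqref{eq:M} shows that $|a_F|\le\psi_F^{1/2}+C\sum|a_{F'}|$, the sum being over the other members $F'$ that contain a copy of $F$. These have more edges than $F$. Downward induction on $e(F)$ gives $a_F^2\le C\max_{F'\supset F}\psi_{F'}$, where now $F'=F$ is allowed. So $M$ is positive definite, and the same bound holds for $(M^{-1})_{FF}=\max\{a_F^2:a^\top Ma\le1\}$. Since $\Phi_F\ge\Phi_{F'}$ when $F\subset F'$, the bound on $\Lambda$ follows.
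\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weights} and Theorem~\ref{thm:sharp}(a)]
For every $a$ and $F$ we have $a^\top Ma\ge a_F^2/(M^{-1})_{FF}\ge a_F^2/(\Lambda\Phi_F^2)$. Given $u\in\R^\F$, apply Lemma~\ref{lem:var} to network $i$ with $a_F=u_Fw_{iF}\mu_F(f_i)$, and sum over $i$. This gives
\[
u^\top\Sigma u\ge c\,u_F^2\sum_ib_{iF}^2/\Lambda_i\quad\text{for each }F\in\F.
\]
Hence $\Sigma$ is invertible and $(\Sigma^{-1})_{FF}\le C/\sum_i(b_{iF}^2/\Lambda_i)$. Since $\eta^2=\max_{i,F}b_{iF}^2(\Sigma^{-1})_{FF}$, the corollary follows. Theorem~\ref{thm:sharp}(a) is the case $w_{iF}=1/N$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sharp}(b)]
It suffices to show $\Lambda\le C\lambda$. The map $j\mapsto\log\psi_{K_j}$ is concave, so $\Phi_{K_j}=\min(n,\psi_{K_j})$.

\medskip\noindent{\bf Connected families: }
Let $F$ be connected with $v\le k$ nodes, and let $H\subset F$ have $j\ge1$ nodes. Then $e(F)\ge e(H)+v-j$. Using log-convexity in $j$ for the last step,
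\[
\frac{\psi_F}{\psi_H^2}\le\frac{(n\rho)^{v-j}}{\psi_H}\le\frac{(n\rho)^{v-j}}{\psi_{K_j}}\le\max\Big(\frac{(n\rho)^{v-1}}n,\frac1{\psi_{K_v}}\Big).
\]
The right side is at most $\max\{(n\rho)^{k-1}/n,\,1/n,\,1/\psi_{K_k}\}$. The middle entry is at most the first if $n\rho\ge1$. Otherwise it is at most the last, as $\psi_{K_k}\le n(n\rho)^{k-1}$. Thus $\psi_F/\Phi_F^2\le\lambda$, and Lemma~\ref{lem:var} gives $\Lambda\le C\lambda$. Taking $F=K_2$ also shows that $\lambda\ge\rho$.

\medskip\noindent{\bf The cycle family: }
Let $\theta=\min(n\rho^2,n^2\rho^4)$, and write $a_2,a_3,a_4$ for the coefficients of $K_2,C_3,C_4$. If $a^\top Ma\le1$, the terms $H=C_3,C_4,K_{1,2},K_2$ of \eqref{eq:M} give
\[
a_3^2\le n^3\rho^3,\quad a_4^2\le n^4\rho^4,\quad(3a_3+4a_4)^2\le n^3\rho^2,\quad(a_2+3a_3+4a_4)^2\le n^2\rho.
\]
So $a_4^2\le Cn^2\theta$ and $a_2^2\le C(n^2\rho+n^3\rho^3+n^2\theta)$. A proper subgraph $H$ of $C_4$ is a forest, whence $\psi_H\ge n(n\rho)^{e(H)}\ge\min(n,\psi_{C_4})$. Thus $\Phi_F=\min(n,\psi_F)$ for all three members, and $\Phi_{K_2}$ is the largest of the three. It follows that
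\[
\Lambda\le C\big\{\rho+(n^2\rho)^{-1}+n\rho^3+(n\rho)^{-3}+\theta+(n\rho)^{-4}\big\}.
\]
Comparing $n\rho^2$ with $1$ gives $n\rho^3\le\rho+\theta$. Comparing $n\rho$ with $1$ gives $(n^2\rho)^{-1}\le\rho+(n\rho)^{-3}$. Hence $\Lambda\le C\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $S=\sum_Fa_F\hat\mu_F(G)$. It is the average, over sets $J$ of $k$ nodes, of $h(J)=\sum_Fa_F\hat\mu_F(G[J])$, where $G[J]$ is the induced graph. By exchangeability, the component $h_I$ of $h(J)$ does not depend on $J\supset I$. Therefore
\begin{equation}\label{eq:ustat}
S_I=\frac{(k)_r}{(n)_r}\,h_I,\qquad r=|I|\le k.
\end{equation}
As $a$ varies, $h_{\{1,\dots,r\}}$ ranges over a finite-dimensional space of bounded variables that does not depend on $n$. On this space the $L^4$ and $L^2$ norms are equivalent. So $\E S_I^4\le C(\E S_I^2)^2$, with constants now depending on $f$. There are $O(n^{2r})$ covered quadruples of sets of size $r$. By H\"older's inequality, $\E(\sum_{|I|=r}S_I)^4\le C(\sum_{|I|=r}\E S_I^2)^2$. Summing over $r$, we get $\E(S-\E S)^4\le C\var(S)^2$ for all $a$ and $n$.

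Standardize $(\hat\mu_F(G))_{F\in\F}$ on the affine span of its support, and call the result $Y$. Then $\E\|Y\|^3\le C$. The multivariate Berry--Esseen theorem \citep{gotze} bounds $\Delta$ for a sum of $N$ independent copies of $Y$ by $C\E\|Y\|^3/\sqrt N$.
\end{proof}

\section{Lower bounds}

We write $\Delta^*=\sup_{f\in\K(\rho)}\Delta(\hat\mu_\F(\G))$, and treat the two obstacles to normality in turn.

\begin{Lemma}[Rare copies]\label{lem:copies}
For each $F\in\F$, $\Delta^*\ge c\min\{1,(N\psi_F^2/\Phi_F)^{-1/2}\}$.
\end{Lemma}

\begin{proof}
Take $f\equiv\rho$. The variable $X=\sum_iX_F(G_i)$ is integer valued. By Lemma~\ref{lem:var}, its variance $s^2$ is positive and at most $CN\psi_F^2M_{FF}\le CN\psi_F^2/\Phi_F$. By Chebyshev's inequality, $X$ has an atom of mass at least $\frac34(4s+1)^{-1}$. The approximating normal law has no atoms.
\end{proof}

\begin{Lemma}[Rare nodes]\label{lem:nodes}
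Fix $a\in\R^\F$ with $\sum_Fa_F|F|\ne0$, and let $\Psi=1/(a^\top Ma)$. There are $K_0$ and $c$, depending on $a,\F,\delta$, with the following property. If $\psi_H\ge K_0n$ for every graph $H$ that has an edge and lies in some $F$ with $a_F\ne0$, then
\[
\Delta^*\ge c\min\Big(1,\sqrt{\Psi/(n^2N)}\Big).
\]
\end{Lemma}

\begin{proof}
We isolate a small fraction of the nodes. For a large constant $K$, let
\[
f_\epsilon(x,y)=\rho\,1_{\{x>\epsilon\}}1_{\{y>\epsilon\}},\qquad\epsilon=K\max\Big(\frac n\Psi,\frac1{nN}\Big).
\]
The hypothesis gives $\Psi\ge cK_0n$ and, with $H=K_2$, $n\ge K_0$. So $\epsilon\le CK/K_0$. We choose $K$ first and then $K_0$, which makes $\epsilon$ as small as we wish. Until the last step, constants depend on neither. Since $\mu_F(f_\epsilon)=\rho^{e(F)}(1-\epsilon)^{|F|}$, we have $f_\epsilon\in\K(\rho)$.

\medskip\noindent{\bf Computing the variance: }
For $G\sim G_n(f_\epsilon)$, let $S=\sum_Fa_F\hat\mu_F(G)/\rho^{e(F)}$. Introduce the independent centered variables $z_v=1_{\{x_v>\epsilon\}}/(1-\epsilon)-1$ and $y_e=1_{\{u_e<\rho\}}/\rho-1$. Their variances are $\epsilon/(1-\epsilon)$ and $(1-\rho)/\rho$, and
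\[
S=\sum_F\frac{a_F(1-\epsilon)^{|F|}}{(n)_{|F|}}\sum_\varphi\prod_{v\in\varphi(F)}(1+z_v)\prod_{e\in\varphi(F)}(1+y_e).
\]
Expand in the orthogonal monomials $\prod_{v\in U}z_v\prod_{e\in H}y_e$. Only those $H$ that embed in some $F$ with $a_F\ne0$ occur. If $U$ and $H$ together span $j$ nodes, the coefficient is $O(n^{-j})$. So the monomials of one isomorphism type contribute $O(\epsilon^{|U|}n^{-j}\rho^{-e(H)})$ to the variance.

The monomials with $H=\emptyset$ and $|U|=1$ sum to
\[
L=\frac\beta n\sum_vz_v,\qquad\beta=\sum_Fa_F|F|(1-\epsilon)^{|F|},
\]
and $c\le|\beta|\le C$ for small $\epsilon$. Let $R=S-\E S-L$. Its monomials are of three kinds.
\begin{itemize}
\item[--] Those with $H=\emptyset$ and $|U|\ge2$ have total variance $O(\epsilon^2/n^2)$.
\item[--] Those with $H\ne\emptyset$ and $U\ne\emptyset$ have total variance $O(\epsilon/(K_0n))$.
\item[--] Those with $U=\emptyset$ have coefficients within $O(\epsilon n^{-|H|})$ of their values at $\epsilon=0$. By Lemma~\ref{lem:var}, their total variance is $O(1/\Psi+\epsilon^2/(K_0n))$.
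\end{itemize}
Thus $\var(R)\le C\omega^2\epsilon/n$ with $\omega^2=1/K+1/K_0$. Both $\var(L)$ and $\var(S)$ are of order $\epsilon/n$.

\medskip\noindent{\bf Computing the third moment: }
Since $\E z_v^3=-\epsilon+O(\epsilon^3)$, we have $|\E L^3|\ge c\epsilon/n^2$. As $z_v^2$ is an affine function of $z_v$, only the monomials $z_vz_w$ of $R$ correlate with $L^2$. So $\E[L^2R]=O(\epsilon^2/n^2)$. The hypothesis gives $\Phi_F=n$ when $a_F\ne0$. By \eqref{eq:count}, $S$ has influence $O(1/n)$. So does $L$, and hence so does $R$. Covered triples are connected, and Lemma~\ref{lem:prod}(b) gives $|\E[LR^2]|+|\E R^3|\le C\omega\epsilon/n^2$. For small $\omega$ and $\epsilon$, we conclude that $|\E(S-\E S)^3|\ge c\epsilon/n^2$.

\medskip\noindent{\bf Conclusion: }
Let $W$ be the standardized sum of the $N$ copies of $S$, and let
\[
\eta^2=\frac1{Nn\epsilon}=\frac1K\min\Big(1,\frac{\Psi}{n^2N}\Big).
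\]
Then $W$ has influence $O(\eta)$ and $|\E W^3|\ge c\eta$. Proposition~\ref{prop:stein} gives $\Delta^*\ge\Delta(W)\ge c\eta-\eta^2$. For large $K$ this is at least $c\eta/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}(b)]
Let $K_1\ge4$ be a large constant. Suppose first that $\lambda\le K_1/n$. As $\lambda\ge\rho$, we have $n^2\rho\le K_1n$, and so $\psi_{K_2}^2/\Phi_{K_2}\le K_1^2n\le K_1^3/\lambda$. Lemma~\ref{lem:copies} with $F=K_2$ gives the claim.

Otherwise, let $\ell$ be the largest term of \eqref{eq:lambda}, so that $\ell\ge\lambda/4>K_1/(4n)$. If $\ell=1/\psi_F$, with $F$ one of $K_k,C_3,C_4$, then $\psi_F\le n$. Hence $\Phi_F=\psi_F$, and Lemma~\ref{lem:copies} again gives the claim.

In the remaining cases $\ell$ is $(n\rho)^{k-1}/n$, or $\rho$, or $\theta\le(n\rho)^2/n$. Each forces $n\rho$ to be large when $K_1$ is. Every forest $H$ with an edge then has $\psi_H\ge n^2\rho\ge K_0n$. When $\ell=\theta$, we also have $\psi_{C_4}\ge n^2\theta\ge K_0n$. We apply Lemma~\ref{lem:nodes} with the following vectors, whose unlisted entries are zero.
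\begin{itemize}
\item[--] If $\ell=n^{k-2}\rho^{k-1}$, give $K_{1,j}$ the coefficient $a_j=(-1)^{k-1-j}\binom{k-1}j$ for $1\le j\le k-1$. For $l\ge1$ we have $X_{K_{1,l}}(K_{1,j})=\binom jl$ and $\sum_ja_j\binom jl=1_{\{l=k-1\}}$. So \eqref{eq:M} gives $\Psi=n^k\rho^{k-1}$. Moreover, $\sum_ja_j(j+1)=1_{\{k=2\}}+(-1)^k\ne0$.
\item[--] If $\ell=\rho$, take $a_{K_2}=1$. Then $\Psi=n^2\rho$.
\item[--] If $\ell=\theta$, take $a_{C_4}=1$ and $a_{K_2}=-4$, so that $\sum_Fa_F|F|=-4$. The term $H=K_2$ of \eqref{eq:M} vanishes. The other subgraphs of $C_4$ in that sum have $\psi_H\ge\min(n^3\rho^2,n^4\rho^4)$. So $\Psi\ge cn^2\theta$.
\end{itemize}
In each case $\Psi/n^2\ge c\lambda$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c)]
Here $\lambda\to\infty$, so eventually $\lambda>K_1/n$. We find a standardized linear combination of the counts that tends to zero in probability.

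If $\ell=1/\psi_F$, take $f\equiv\rho$ and $X=\sum_iX_F(G_i)$. Then $\E X\le N\psi_F\to0$, while $\var(X)\ge cN\psi_F$ by Lemma~\ref{lem:var}. So $\E|X-\E X|/\sqrt{\var(X)}\to0$.

Otherwise, take $a$ as above and use $f_\epsilon$ with $\epsilon=(N\Psi)^{-1/2}$. Then $Nn\epsilon\to0$. With probability tending to one, no node has $x_v\le\epsilon$, and the sample coincides with the one obtained for $\epsilon=0$. For $\epsilon=0$, the sample average of $S$ has standard deviation $O((N\Psi)^{-1/2})$. Passing to $f_\epsilon$ changes its mean by $O(\epsilon)$. Under $f_\epsilon$, the centered average is therefore $O_P(\epsilon)$. Its standard deviation is at least $\sqrt{\var(L)/N}\ge c\sqrt{\epsilon/(nN)}$, so the ratio is $O_P(\sqrt{Nn\epsilon})=o_P(1)$.

In both cases, the squared Mahalanobis distance is $o_P(1)$ plus a nonnegative variable of mean $|\F|-1$. By Fatou's lemma, no subsequential limit can be $\chi^2_{|\F|}$.
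\end{proof}

\section{Estimating the covariance}

\begin{proof}[Proof of Theorem~\ref{thm:student}]
Let $W=\Sigma^{-1/2}(T-\E T)$, which has influence $O(\eta)$. Let $\sigma_i^2=\sum_{I\subset V_i}\E\|W_I\|^2$, so that $\sum_i\sigma_i^2=d$. Define $R$ by $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}=\Id+\eta R$. We first show that $R$ has bounded second moment and influence $O(\eta)$.

\medskip\noindent{\bf Expanding the estimator: }
For a set $J\subset V_i$ of $k$ nodes, put $h(J)=\Sigma^{-1/2}\sum_Fa_{iF}\hat\mu_F(G_i[J])$. The contribution of network $i$ to $\Id+\eta R$ is the average of $h(J)h(J')^\top$ over all pairs $(J,J')$, minus its average over disjoint pairs. This difference is unchanged when $h$ is centered. Let $I,I'$ be disjoint, of sizes $r$ and $s$. A uniform disjoint pair has $I\subset J$ and $I'\subset J'$ with probability $(k)_r(k)_s/(n_i)_{r+s}$. By \eqref{eq:ustat},
\[
\Id+\eta R=\sum_{I\cap I'\ne\emptyset}W_IW_{I'}^\top-\sum_iB_i,\qquad
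B_i=\sum_{\substack{I,I'\subset V_i\\I\cap I'=\emptyset}}\Big(\frac{(n_i)_{|I|}(n_i)_{|I'|}}{(n_i)_{|I|+|I'|}}-1\Big)W_IW_{I'}^\top,
\]
where all sets have at most $k$ nodes. The first sum has mean $\Id$. By Lemma~\ref{lem:prod}(c), its entries have variance $O(\eta^2)$ and influence $O(\eta^2)$.

The $B_i$ are independent and centered, and their coefficients are $O(1/n_i)$. Apply Lemma~\ref{lem:prod}(a) to $U\cup\{v\}$ with $m=1$, and to $\{v\}$ with $m=2$. Summing over $v\in V_i$ gives
\[
\sum_{I'\subset V_i}\E\big[\|W_{I'}\|\,\big|\,\B_U\big]\le C_{|U|}n_i\eta,\qquad\sigma_i^2\le Cn_i\eta^2.
\]
The first bound shows that $\sum_iB_i$ has influence $O(\eta^2)$. Indeed, if $I$ meets $U$, we sum over $I'$ conditionally on $\B_{U\cup I}$ and then over $I$; the case where $I'$ meets $U$ is symmetric.

Only covered quadruples contribute to $\E\|B_i\|^2$. The connected ones are bounded by Lemma~\ref{lem:prod}(b), applied to the part of $W$ coming from network $i$. The others consist of two disjoint sets, each taken twice. Hence
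\[
\E\|B_i\|^2\le Cn_i^{-2}(\sigma_i^2\eta^2+\sigma_i^4)\le C\sigma_i^2\eta^2.
\]
Summing over $i$ gives $\E\|R\|^2\le C$, which is the first claim of the theorem.

\medskip\noindent{\bf Reduction to a shell: }
We may assume $\eta\le1$. Fix $r\ge0$. Outside an event of probability $O(\eta^2)$, we have $\eta\|R\|\le1/2$. Then $\hat\Sigma$ is positive definite and
\[
\frac{\|W\|^2}{1+\eta\|R\|}\le\hat Q\le\frac{\|W\|^2}{1-\eta\|R\|}.
\]
In that case, the events $\{\hat Q\le r^2\}$ and $\{\|W\|\le r\}$ can differ only on
\[
\mathcal E=\big\{\,|\|W\|-r|\le r\min(1/2,\eta\|R\|)\big\}.
\]
By Theorem~\ref{thm:general}, it remains to show that $\P(\mathcal E)\le C\eta$.

\medskip\noindent{\bf Joint normal approximation: }
View $R$ as a vector in $\R^{d^2}$. Add $m\ge\eta^{-2}$ new nodes to $V$, each carrying an independent vector of $d^2$ uniform signs. Let $\zeta$ be the sum of these vectors divided by $\sqrt m$. Then $(W,R+\zeta)$ has influence $O(\eta)$. Its covariance lies between $c\,\Id$ and $C\,\Id$, because the variance of $p\cdot W+p'\cdot(R+\zeta)$ is at least $\|p'\|^2+(\|p\|-C\|p'\|)_+^2$. After standardization, Proposition~\ref{prop:stein} gives $\Delta((W,R+\zeta))\le C\eta$.

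The event $\|\zeta\|\le2d$ has probability at least $3/4$ and is independent of $\mathcal E$. Thus $\P(\mathcal E)\le\frac43\P((W,R+\zeta)\in E)$, where
\[
E=\big\{(w,y):|\|w\|-r|\le r\min\big(1/2,\,\eta(2d+\|y\|_1)\big)\big\}.
\]
On each orthant of $y$, the norm $\|y\|_1$ is linear, so there $E$ is a Boolean combination of four convex sets. By inclusion--exclusion, we may replace $(W,R+\zeta)$ by its Gaussian counterpart $(Z,Z')$ at a cost of $O(\eta)$.

Write $Z'=BZ+Z''$, where $B$ is a bounded matrix and $Z''$ is independent of $Z$ with bounded covariance. If $(Z,Z')\in E$, then $r/2\le\|Z\|\le3r/2$, and so $|\|Z\|-r|\le C\eta r(1+r+\|Z''\|)$. On $[r/2,3r/2]$, the density of $\|Z\|$ is at most $Ce^{-r^2/16}$. Conditioning on $Z''$,
\[
\P\big((Z,Z')\in E\big)\le C\eta\,r(1+r)e^{-r^2/16}\le C\eta.\qedhere
\]
\end{proof}

\end{document}
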